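\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\Gam}{\overline{\Gamma}^*}

\begin{document}

\title{Posterior Design for Decoders with Private Modalities: Entropic Prices and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Akyol recently reduced strategic Gaussian semantic compression to the design of a posterior covariance under a log-det budget. We ask whether this reduction survives when the decoder holds a Gaussian modality unknown to the encoder. We first let the encoder observe independent Gaussian features, which the decoder sees at private signal-to-noise ratios (SNRs). In an all-or-nothing design, the message either resolves a feature to a prescribed accuracy or does not improve its estimate at all. We prove that block codes realize such a design for almost all SNR vectors if and only if almost every decoder receives the feature set that maximizes an explicit additive value minus a price, where the price is an almost entropic polymatroid. The characterization includes the exact rate. Combining its proof with a theorem of Yashfe, we show that at every fixed positive rate, including infinite rate, it is undecidable whether a given semantic distortion is achievable. Here the encoder observes a noisy modality, and the dimension and the number of decoder modalities are part of the input.
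\end{abstract}

\section{Introduction}

A multimodal system often sends one representation to a user whose own inputs it does not know. One user has a camera, another has a microphone, and each combines the message with what it already observes. When objectives are aligned, this uncertainty only costs rate. When they are misaligned, the sender also cares about what each user fails to learn, and additional rate does not settle the matter.

Akyol \cite{akyol} treats the case in which the decoder has no input of its own. A Gaussian state $X$ generates a semantic variable $\Theta=BX+V$. The decoder forms the MMSE estimate of $X$, and the encoder wants this estimate to be near $\Theta$. The encoder's distortion is an affine function of the posterior covariance, with a weight matrix that may be indefinite. For direct, remote, full-information and multimodal encoders alike, the solution in \cite{akyol} is a finite log-det program with a Gaussian test channel as optimizer.

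We show that no such program can be computed in general once the decoder's modality is private. The obstruction comes from an exact coding theorem. Take a Gaussian test channel that leaves variance $d_i$ in the $i$th of $N$ independent unit-variance features. Let the decoder observe feature $i$ at SNR $s_i$. We want one message that acts, for each $s$, like the test channel restricted to a set $A(s)$ of features. We prove that this is possible at rate $R$, for almost all $s$, exactly when
\begin{equation}
A(s)=\arg\max_{F}\Big[\sum_{i\in F}\frac12\log\frac{1+s_i}{1+s_id_i}-h(F)\Big]\ \text{a.e.},
\qquad
R\ge\max_F\Big[\sum_{i\in F}\frac12\log\frac1{d_i}-h(F)\Big],
\label{eq:intro}
\end{equation}
for some limit $h$ of joint entropy functions of $N$ discrete random variables. Each decoder thus behaves like a buyer facing a price list $h$ for bundles of features. The choice $h=0$ gives the log-det budget of \cite{akyol}. The other choices bring the whole entropy region, with its non-Shannon inequalities, into a quadratic Gaussian problem.

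Our contributions are as follows:
(i) we construct codes that realize \eqref{eq:intro} for every almost entropic $h$;
(ii) we prove the matching converse, which extracts $h$ from the posterior variances of an arbitrary code;
(iii) we give a lower bound on the semantic distortion of explicit multimodal instances that is tight if and only if a given polymatroid is almost entropic; and
(iv) we deduce that achievability of a given distortion is undecidable over instances of unbounded size, with or without a rate limit.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} states the model. Section~\ref{sec:main} proves the coding theorem, and Section~\ref{sec:impl} applies it to multimodal semantic compression. Section~\ref{sec:disc} records limitations, and Section~\ref{sec:concl} concludes.

\section{Related Work}
\label{sec:related}

\subsection{Rate--Distortion Theory}

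Compression for a decoder with uncertain side information goes back to Heegard and Berger \cite{hb}; see \cite{uw} for the vector Gaussian case. There, distortions are only bounded from above, so the problem is trivial at infinite rate. Song, Cuff and Poor \cite{scp} also require a large distortion at an eavesdropper with side information, and give inner and outer bounds. Our construction uses their likelihood encoder and a version of the soft-covering lemma \cite{cuff}.

\subsection{Strategic Communication and Bayesian Persuasion}

Persuasion \cite{kg} of a privately informed receiver is studied in one-shot form in \cite{kmzl}. With block coding and one known law of side information, Akyol, Langbort and Ba\c{s}ar \cite{alb} treat the scalar Gaussian case, and Le Treust and Tomala \cite{lt} obtain a single-letter solution for finite alphabets. In our setting the law of the side information is itself private.

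\subsection{MMSE of Coded Signals}

We rely on the I-MMSE identity \cite{gsv} and on the single-crossing property for parallel channels \cite{bpps}. Jumps in the MMSE of random and superposition codes are analyzed in \cite{mgs}. For independent codebooks with independent messages, the set that a receiver can decode is the maximum decodable subset of Motahari and Khandani \cite{mk}. This corresponds to additive $h$ in \eqref{eq:intro}.

\subsection{Entropy Regions and Undecidability}

Chan and Grant \cite{cg} build networks whose asymptotic solvability expresses that a function is almost entropic. Our reduction follows that general plan. Li \cite{li} proved network coding undecidable, and Yashfe \cite{yashfe} proved that recognizing almost entropic functions is undecidable. Recent preprints extend this line to fixed cones \cite{images} and to unconditional information inequalities \cite{ineq}. Another shows that the capacity of Gaussian relay networks is uncomputable \cite{gnet}. Of these undecidability results, we use only \cite{yashfe}.

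\subsection{Summary}

To our knowledge, the all-or-nothing MMSE profiles of arbitrary codes have not been classified before, and their link to the entropy region is new. Unlike the network results above, our undecidability theorem has one encoder and one noiseless link, and it holds when that link has unlimited capacity.

\section{Problem Formulation}
\label{sec:model}

{\it Notation}: Logarithms are natural, $[N]=\{1,\dots,N\}$, and vector inequalities are entrywise. For $c\in\mathbb R^N$ and $F\subseteq[N]$, put $c(F)=\sum_{i\in F}c_i$. A \emph{polymatroid} is a nondecreasing submodular set function that vanishes at $\emptyset$. It is \emph{entropic} if it has the form $F\mapsto H(\zeta_F)$ for finitely valued random variables $\zeta_1,\dots,\zeta_N$. The closure of the set of entropic polymatroids is $\Gam_N$, and its members are \emph{almost entropic}. We use four known facts.
\begin{itemize}
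\item[(F1)] $\Gam_N$ is a closed convex cone containing all nonnegative additive functions \cite{zy,mc}.
\item[(F2)] If $h$ is almost entropic, so is $F\mapsto h(F\cup Q)-h(Q)$ \cite[Lemma 1]{mc}.
\item[(F3)] A polymatroid $g$ is almost entropic if and only if $F\mapsto g(F)+|F|$ is. This follows from the decomposition of $\Gam_N$ into tight and modular parts \cite[Corollary 2]{mc}.
\item[(F4)] No algorithm decides, given $p$ and an integer-valued set function $g$ on $[p]$, whether $g\in\Gam_p$ \cite[Theorem 1]{yashfe}.
\end{itemize}

{\it Semantic model}: As in \cite[Section V-A]{akyol}, let
\begin{equation}
\Theta=BX+V,\qquad Z_j=H_jX+W_j,\quad j=0,\dots,m,
\end{equation}
where $X,V,W_0,\dots,W_m$ are independent centered Gaussian vectors, i.i.d.\ over time. The encoder maps $Z_0^n$ to a message $M$ in a finite set $\mathcal M_n$. The new element is an index $J$, uniform on $[m]$, independent of everything else and constant over the block. The decoder observes $(M,J,Z_J^n)$. Its best response under quadratic loss is $\hat X^n=\E[X^n\mid M,J,Z_J^n]$. The encoder's distortion, with identity weight, is
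\begin{equation}
D_e=\frac1n\sum_{t=1}^n\E\|\Theta_t-\hat X_t\|^2
=\E\|\Theta-X\|^2+\mathrm{tr}(\tilde WK_X),
\qquad \tilde W=B+B^\top-I,
\label{eq:De}
\end{equation}
where $K_X$ is the time-averaged covariance of $X_t-\hat X_t$. The second equality is the orthogonality principle, as in \cite[Lemma 1]{akyol}.

A sequence of encoders with blocklengths tending to infinity \emph{has rate} $R\in[0,\infty]$ if $\limsup\frac1n\log|\mathcal M_n|\le R$. Let $D^\star(R)$ be the infimum of $\limsup D_e$ over such sequences. A diagonal argument shows that it is attained. Our converses allow randomized encoders, and our constructions are deterministic.

{\it Feature model}: The encoder observes $S=(S_1,\dots,S_N)$, where the features $S_i\sim\mathcal N(0,I_n)$ are independent. A decoder of \emph{type} $s\in[0,\infty)^N$ observes $M$ and
\begin{equation}
Y_{s,i}=s_iS_i+\sqrt{s_i}\,G_i,\qquad i\in[N],
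\end{equation}
with independent standard Gaussian noises $G_i$. In this normalization, if $Y_s$ and $Y_\Delta$ have independent noises, their sum is a sufficient statistic for the pair and is an observation of type $s+\Delta$. For any $\Omega$ such that $(S,\Omega)$ is independent of the noise in $Y_s$, define
\begin{equation}
K_i(s\mid\Omega)=\frac1n\E\big\|S_i-\E[S_i\mid\Omega,Y_s]\big\|^2,
\qquad K_i(s)=K_i(s\mid M).
\end{equation}

Let $\phi_a(x)=x/(1+ax)$, so that $\phi_a\circ\phi_b=\phi_{a+b}$. Fix $d\in(0,1)^N$. A \emph{disclosure rule} on a set $\T$ of types assigns a set $A(s)\subseteq[N]$ to each $s\in\T$. Its target posterior variances are
\begin{equation}
\kappa_i(s)=
\begin{cases}
\phi_{s_i}(d_i),& i\in A(s),\\
\phi_{s_i}(1),& i\notin A(s).
\end{cases}
\end{equation}
The first value results from combining $Y_s$ with a Gaussian test channel of residual variance $d_i$. The second results from $Y_s$ alone. The rule is \emph{implementable on $\T$ at rate $R$} if one sequence of encoders of rate $R$ gives $K_i(s)\to\kappa_i(s)$ for all $s\in\T$ and $i\in[N]$. Finally, define the \emph{rate} of feature $i$ and its \emph{value} to type $s$:
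\begin{equation}
r_i=\frac12\log\frac1{d_i},
\qquad
c_{s,i}=\frac12\log\frac{1+s_i}{1+s_id_i}\in[0,r_i).
\end{equation}

\section{Main Results}
\label{sec:main}

After three auxiliary lemmas, we prove achievability and a converse for finitely many types. We then combine them into the characterization \eqref{eq:intro}.

\subsection{Posterior Variances and Soft Covering}

The lemmas in this subsection are variants of known results \cite{gsv,bpps,cuff}.

\begin{lemma}
\label{lem:mmse}
For all $s,\Delta\ge0$,
\begin{equation}
K_i(s+\Delta\mid\Omega)\le\phi_{\Delta_i}\big(K_i(s\mid\Omega)\big).
\label{eq:cross}
\end{equation}
In particular $K_i(s\mid\Omega)\le\phi_{s_i}(1)$. Moreover,
\begin{equation}
-\frac12\sum_i\log\big(1-s_iK_i(s\mid\Omega)\big)
\le\frac1nI(S;Y_s\mid\Omega)
\le\frac12\sum_i\log\big(1+s_iK_i(0\mid\Omega)\big).
\label{eq:sand}
\end{equation}
\end{lemma}

\begin{proof}
Write $Y_{s+\Delta}=Y_s+Y_\Delta$. For $x\ge0$, the estimator
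\begin{equation}
\frac{\E[S_i\mid\Omega,Y_s]+xY_{\Delta,i}}{1+x\Delta_i}
\quad\text{has per-letter error}\quad
\frac{K_i(s\mid\Omega)+x^2\Delta_i}{(1+x\Delta_i)^2}.
\label{eq:update}
\end{equation}
Taking $x=K_i(s\mid\Omega)$ gives \eqref{eq:cross}. The I-MMSE identity \cite{gsv}, applied conditionally on $\Omega$, reads
\[
\frac1nI(S;Y_s\mid\Omega)=\frac12\int_0^1\sum_is_iK_i(\tau s\mid\Omega)\,d\tau.
\]
By \eqref{eq:cross},
\[
\frac{K_i(s\mid\Omega)}{1-(1-\tau)s_iK_i(s\mid\Omega)}
\le K_i(\tau s\mid\Omega)
\le\frac{K_i(0\mid\Omega)}{1+\tau s_iK_i(0\mid\Omega)}.
\]
Integration gives \eqref{eq:sand}.
\end{proof}

\begin{lemma}
\label{lem:tv}
Consider two sequences of joint laws of a target vector and an observation. Suppose that every target letter has the same fixed Gaussian law under both. If their total variation distance tends to zero, so does the difference of their per-letter MMSEs.
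\end{lemma}

\begin{proof}
Clip the target letters to $[-t,t]$. This changes each root MMSE by an amount that vanishes as $t\to\infty$, uniformly in the length. For the clipped target, estimates may be confined to $[-t,t]$, so the per-letter loss is at most $4t^2$. The two clipped MMSEs therefore differ by at most $4t^2$ times the total variation distance.
\end{proof}

\begin{lemma}
\label{lem:cover}
For each $n$, let $\lambda_0,\dots,\lambda_\ell$ be finitely valued random labels, with $\ell$ fixed. For $j\in[\ell]$, let $\{u_j(z)\}_z$ be a codebook of i.i.d.\ Gaussian letters, with codeword length proportional to $n$. The codebooks, denoted jointly by $\mathcal C$, are independent of each other and of the labels. Send each $u_j(\lambda_j)$ through its own memoryless Gaussian channel, with output $O_j$ and input--output mutual information $n(a_j+o(1))$. Suppose that for some $\epsilon>0$, with probability tending to one,
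\begin{equation}
-\log P(\lambda_F\mid\lambda_0)\ge n\big(a(F)+\epsilon\big)
\quad\text{for all nonempty }F\subseteq[\ell].
\label{eq:labels}
\end{equation}
Let $\mu$ be the product of the marginal laws of the $O_j$. Then the total variation distance between the law of $(\mathcal C,\lambda_0,O)$ and $P_{\mathcal C,\lambda_0}\times\mu$ tends to zero.
\end{lemma}

\begin{proof}
Let $L_j(u,o)$ be the density of output $j$ given input $u$, relative to its marginal law. Its mean over a random codeword is one. Given $(\mathcal C,\lambda_0)$, the density of $O$ relative to $\mu$ is
\[
\rho(o)=\sum_zP(z\mid\lambda_0)\prod_jL_j\big(u_j(z_j),o_j\big).
\]
Define $\rho'$ by keeping only the terms in which $z$ satisfies \eqref{eq:labels} and every $L_j$ is at most $e^{n(a_j+\epsilon/(2\ell))}$. With $o\sim\mu$, the hypothesis and the law of large numbers give $\E[\rho-\rho']\to0$.

Fix $(\lambda_0,o)$, and consider $z,z'$ that satisfy \eqref{eq:labels} and agree exactly on $F$. If $F=\emptyset$, their truncated products are independent. Otherwise their covariance over $\mathcal C$ is at most $e^{n(a(F)+\epsilon/2)}$. The total weight of such pairs is at most $e^{-n(a(F)+\epsilon)}$. Hence $\mathrm{Var}_{\mathcal C}\,\rho'\le2^\ell e^{-n\epsilon/2}$, and
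\[
\E|\rho-1|\le2\E[\rho-\rho']+2^{\ell/2}e^{-n\epsilon/4}\to0.\qedhere
\]
\end{proof}

\subsection{Achievability: From Prices to Encoders}

We give each feature its own codebook and correlate the codeword indices according to $h$. Section~\ref{sec:impl} needs types that are indifferent between two bundles, so we also provide a way to break ties. A \emph{tag} of $s\in\T$ is a feature $j$ such that $s_j>0$ and every $s'\in\T$ with $s'_j>0$ has $A(s')\supseteq A(s)$.

\begin{lemma}
\label{lem:ach}
Let $\T$ be finite and $h\in\Gam_N$. Suppose that $A(s)$ maximizes $c_s(F)-h(F)$ over $F$ for every $s\in\T$. Assume that either (i) all these maximizers are unique, or (ii) every $s\in\T$ has a tag $j(s)$. Then $A$ is implementable on $\T$ at rate $R=\max_F[r(F)-h(F)]$.
\end{lemma}

\begin{proof}
Fix $\delta>0$. Put $b_s=0$ in case (i), and $b_s=\delta c_{s,j(s)}>0$ in case (ii). By (F1), for every $\eta>0$ there are $\zeta_1,\dots,\zeta_N$ whose entropy function $h'$ is within $\eta/4$ of $F\mapsto h(F)+\eta|F|$. For small $\eta$, every $s\in\T$ satisfies, with $A=A(s)$,
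\begin{align}
h'(A)-h'(F)&<c_s(A\setminus F)+b_s, && F\subsetneq A,\label{eq:pack}\\
h'(A\cup F)-h'(A)&>c_s(F), && \emptyset\ne F\subseteq A^c.\label{eq:hide}
\end{align}
Also $R+h'(F)\ge r(F)$ for all $F$.

\emph{An auxiliary source.}
Let $R'=R+\delta+\delta|\T|\max_ir_i$. Let $M$ be uniform on $\lceil e^{nR'}\rceil$ values, and let $\zeta^n$ consist of $n$ i.i.d.\ copies of $\zeta$, independent of $M$. Draw independent codebooks $u_i$ with $\mathcal N(0,1-d_i)$ letters, and set
\begin{equation}
S_i=u_i(M,\zeta_i^n)+E_i,\qquad E_i\sim\mathcal N(0,d_iI_n),
\label{eq:aux}
\end{equation}
with independent $E_i$. A codeword letter has mutual information $r_i$ with the corresponding letter of $S_i$, and $c_{s,i}$ with that of $Y_{s,i}$.

In case (ii), append to these $n$ main letters one slot of $\lfloor\delta n\rfloor$ letters for each $s\in\T$. In the slot of $s$, generate feature $j(s)$ as in \eqref{eq:aux} from a fresh \emph{tag codebook} indexed by $(M,\zeta^n_{A(s)})$. The other features in that slot are independent standard Gaussians. Let $\mathcal C$ denote all the codebooks. For now, the decoder knows $\mathcal C$ and all errors are averaged over $\mathcal C$.

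\emph{Type $s$ decodes $\zeta_A^n$.}
The decoder looks for a sequence $z_A$ that passes two tests. First, $|-\frac1n\log P(z_F)-h'(F)|\le\epsilon$ for all $F\subseteq A$. Second, the information density between codeword and observation is at least $n(c_{s,i}-\epsilon)$ for each $i\in A$, and in case (ii) at least $n(b_s-\epsilon)$ for the decoder's own tag codeword. The true sequence passes with probability tending to one.

Consider candidates that agree with the true sequence exactly on the features in $F\subsetneq A$. At most $e^{n(h'(A)-h'(F)+2\epsilon)}$ of them pass the first test. Their codewords on $A\setminus F$ and their tag codewords are independent of the observation. By Markov's inequality, each passes the second test with probability at most $e^{-n(c_s(A\setminus F)+b_s-(N+1)\epsilon)}$. For small $\epsilon$, \eqref{eq:pack} makes the error probability vanish. By Lemma~\ref{lem:tv}, we may therefore compute the limiting MMSE as if the decoder knew $\zeta_A^n$.

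\emph{Posterior variances on the main letters.}
Condition on $(\mathcal C,M,\zeta_A^n)$. This determines the codewords of the features in $A$. By the definition of a tag, it also determines every tag codeword that type $s$ observes at positive SNR. The slots thus carry no further information about the main letters. For $i\in A$, only $E_i$ remains to be estimated, and the MMSE is $\phi_{s_i}(d_i)$.

The features in $A^c$ are conditionally independent of those in $A$. Introduce an extra observation $\tilde Y$ of them at a small SNR $\theta>0$, so that \eqref{eq:hide} still holds with each $s_i$ replaced by $s_i+\theta$. Apply Lemma~\ref{lem:cover} with $\lambda_0=(M,\zeta_A^n)$, labels $\lambda_i=(M,\zeta_i^n)$ and outputs $(Y_{s,i},\tilde Y_i)$, for $i\in A^c$. In total variation, these outputs are asymptotically Gaussian and independent of $(\mathcal C,\lambda_0)$. By Lemma~\ref{lem:tv}, the per-letter MMSE of $\tilde Y_i$ given $(\mathcal C,\lambda_0,Y_s)$ tends to $\theta^2\phi_{s_i}(1)+\theta$. This MMSE equals $\theta^2$ times that of $S_i$, plus $\theta$. Hence the MMSE of $S_i$ tends to $\phi_{s_i}(1)$.

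\emph{The true source.}
Apply Lemma~\ref{lem:cover} to all codebooks, with constant $\lambda_0$ and the coded parts of $S$ as outputs. Take a nonempty collection of codebooks whose main codebooks form the set $F$. Its labels determine $(M,\zeta_F^n)$, so their self-information is at least $n(R'+h'(F)-\delta/2)$ with high probability. Its channels carry at most $n(r(F)+\delta|\T|\max_ir_i)$ nats. Thus \eqref{eq:labels} holds, and $S$ is asymptotically standard Gaussian and independent of $\mathcal C$.

Let the encoder draw $M$ from its auxiliary conditional law given $(\mathcal C,S)$. The true and auxiliary laws of $(\mathcal C,S,M,Y_s)$ then have vanishing total variation distance. The slots occupy a fraction at most $\delta|\T|$ of the block. By Lemma~\ref{lem:tv}, the mean over $\mathcal C$ of the vector $(K_i(s))_{i,s}$ is within $\delta|\T|+o(1)$ of the target in every entry. By Carath\'eodory's theorem, this mean is a convex combination of the vectors of $N|\T|+1$ fixed choices of $\mathcal C$. The encoder selects one with the corresponding probabilities and appends its index to the message.

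The resulting encoder is a function of $S$ and a uniform seed in $[0,1]$. To remove the seed, append one more letter and use the fractional part of $tS_{1,\mathrm{last}}$. Given the decoder's observation, $S_{1,\mathrm{last}}$ has a density. As $t\to\infty$, the fractional part therefore becomes uniform and independent of that observation in total variation, and Lemma~\ref{lem:tv} applies again. Letting $\delta\to0$ slowly completes the proof.
\end{proof}

\subsection{Converse: From Encoders to Prices}

An arbitrary encoder has no codeword indices, so we must recover them from its posterior means. The difficulty is that $o(n)$ nats of conditioning can change an MMSE by a constant. We control this by comparing two types with the same disclosed set. Call $s\in\T$ \emph{anchored} if some $s'\in\T$ satisfies
\[
s'\le s,\qquad A(s')=A(s),\qquad s'_i<s_i\ \text{ whenever } i\notin A(s)\text{ and }s_i>0.
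\]
We call $s'$ an anchor of $s$. A type that vanishes outside $A(s)$ is its own anchor.

\begin{lemma}
\label{lem:conv}
Let $A$ be implementable at rate $R\in[0,\infty]$ on a finite set $\T$. Suppose that $\T$ contains types $\sigma\in(0,\infty)^N$ and $2\sigma$ with $A(\sigma)=A(2\sigma)$, and that all its other types satisfy $s\le\sigma$. Then there is $h\in\Gam_N$ such that
\begin{equation}
h([N])\le r([N]),\qquad R\ge\max_F[r(F)-h(F)],
\label{eq:compact}
\end{equation}
and $A(s)$ maximizes $c_s(F)-h(F)$ for every anchored $s$.
\end{lemma}

\begin{proof}
Put $\Lambda=A(\sigma)$. By \eqref{eq:cross}, $s\le s'$ implies $A(s)\subseteq A(s')$, so all disclosed sets lie in $\Lambda$. Write $a\approx b$ if $\frac1n\E\|a-b\|^2\to0$.

\emph{Step 1: All types recover the same description.}
Let $\hat S_{s,i}=\E[S_i\mid M,Y_s]$. For $i\in A(s)$, define
\[
U_{s,i}=(1+s_id_i)\hat S_{s,i}-d_iY_{s,i}.
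\]
Suppose that $s$ and $s+\Delta$ lie in $\T$, with $\Delta\ge0$, and couple $Y_{s+\Delta}=Y_s+Y_\Delta$. With $x=\kappa_i(s)$, the error of the estimator in \eqref{eq:update} tends to $\kappa_i(s+\Delta)$. This is also the limit of the minimum error. By orthogonality, that estimator is $\approx\hat S_{s+\Delta,i}$. Multiplying by $1+(s_i+\Delta_i)d_i$ and subtracting $d_iY_{s+\Delta,i}$ gives
\begin{equation}
U_{s,i}\approx U_{s+\Delta,i}.
\label{eq:agree}
\end{equation}

Now write $Y_{2\sigma}=Y_\sigma+Y'_\sigma$ with independent noises. By \eqref{eq:agree}, the values of $U_{\sigma,i}$ computed from $Y_\sigma$ and from $Y'_\sigma$ are both $\approx U_{2\sigma,i}$. They are conditionally i.i.d.\ given $(S,M)$. Hence each is $\approx$ their common conditional mean
\[
U_i=\E[U_{\sigma,i}\mid S,M],\qquad i\in\Lambda.
\]
Together with \eqref{eq:agree}, this gives $U_{s,i}\approx U_i$ whenever $i\in A(s)$. Moreover,
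\[
(1+\sigma_id_i)(S_i-\hat S_{\sigma,i})\approx S_i-U_i-d_i\sqrt{\sigma_i}\,G_i,
\]
where the noise $G_i$ in $Y_{\sigma,i}$ is independent of $(S,M)$. The per-letter second moment of the left side tends to $d_i+\sigma_id_i^2$. Therefore $\frac1n\E\|S_i-U_i\|^2\to d_i$.

\emph{Step 2: Discrete labels.}
Fix $\delta>0$. For $\omega\in[0,1]$ and $i\in\Lambda$, let $\xi_i=\lfloor U_i/\delta+\omega\rfloor$, letter by letter. This is a function of $(S,M)$. Type $s$ can estimate it by $\lfloor U_{s,i}/\delta+\omega\rfloor$ when $i\in A(s)$. Since
\[
\int_0^1\big|\lfloor x+\omega\rfloor-\lfloor y+\omega\rfloor\big|\,d\omega=|x-y|,
\]
we can fix $\omega$, for each encoder, so that all these estimates have vanishing mean absolute error per letter. The largest entropy of an integer variable with mean absolute value at most $x$ is concave in $x$ and vanishes as $x\to0$. Consequently,
\begin{equation}
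H(\xi_{A(s)}\mid M,Y_s)=o(n),\qquad s\in\T.
\label{eq:fano}
\end{equation}
Since $\xi_i$ determines each letter of $U_i$ to within $\delta$, Step 1 also gives
\begin{equation}
K_i(0\mid\xi_i)\le d_i^\delta+o(1),\qquad d_i^\delta:=(\sqrt{d_i}+\delta)^2.
\label{eq:quant}
\end{equation}
For $F\subseteq\Lambda$, put $h_n(F)=\frac1nH(\xi_F\mid M)$. These entropies are finite because $\xi$ has finite second moments. Truncating the alphabets, averaging over the values of $M$ and using (F1) shows that $h_n$ is almost entropic.

\emph{Step 3: Conditioning on the labels preserves the posterior variances.}
Let $s'\le s$ be types with $A(s')=A(s)=A$, and put $\Delta=s-s'$. We have $1-\Delta_i\kappa_i(s)=1/(1+\Delta_i\kappa_i(s'))$. The lower bound in \eqref{eq:sand}, with $\Omega=(M,Y_{s'})$, thus gives
\begin{equation}
\frac1nI(S;Y_\Delta\mid M,Y_{s'})\ge\frac12\sum_i\log\big(1+\Delta_i\kappa_i(s')\big)-o(1).
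\label{eq:incr}
\end{equation}
By \eqref{eq:fano}, adding $\xi_A$ to the conditioning lowers the left side by at most $o(1)$. By the upper bound in \eqref{eq:sand}, the left side is therefore at most
\[
\frac12\sum_i\log\big(1+\Delta_iK_i(s'\mid M,\xi_A)\big)+o(1).
\]
Each $K_i(s'\mid M,\xi_A)$ is at most $K_i(s')=\kappa_i(s')+o(1)$. The two sums must then agree term by term in the limit:
\begin{equation}
K_i(s'\mid M,\xi_A)\to\kappa_i(s')\quad\text{whenever }\Delta_i>0.
\label{eq:stable}
\end{equation}

Now let $s$ have anchor $s'$. We may assume $s'\le\sigma$, since $\sigma$ anchors $2\sigma$. We claim that the limit in \eqref{eq:stable} holds for every $i$ with $s'_i>0$. For $i\notin A$, the definition of an anchor gives $\Delta_i>0$. For $i\in A$, use \eqref{eq:cross} and then \eqref{eq:stable} for the pair $\sigma\le2\sigma$:
\[
\phi_{\sigma_i-s'_i}\big(K_i(s'\mid M,\xi_A)\big)\ge K_i(\sigma\mid M,\xi_\Lambda)
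\to\kappa_i(\sigma)=\phi_{\sigma_i-s'_i}\big(\kappa_i(s')\big).
\]
Since $\phi_a$ is continuous and strictly increasing, the claim follows.

\emph{Step 4: The disclosed set is an optimal bundle.}
Let $s$ be anchored by $s'$ as above. Since $\xi_A$ is a function of $(S,M)$,
\[
I(S;Y_s\mid M)=I(\xi_A;Y_{s'}\mid M)+I(S;Y_{s'}\mid M,\xi_A)+I(S;Y_\Delta\mid M,Y_{s'}).
\]
Bound the three terms from below by \eqref{eq:fano}, by \eqref{eq:sand} with the claim of Step 3, and by \eqref{eq:incr}. The logarithms telescope, giving
\[
\frac1nI(S;Y_s\mid M)\ge h_n(A)+\frac12\sum_{i\in A}\log(1+s_id_i)+\frac12\sum_{i\notin A}\log(1+s_i)-o(1).
\]
For any $F\subseteq\Lambda$, we also have $I(S;Y_s\mid M)\le H(\xi_F\mid M)+I(S;Y_s\mid M,\xi_F)$. By \eqref{eq:sand} and \eqref{eq:quant},
\[
\frac1nI(S;Y_s\mid M)\le h_n(F)+\frac12\sum_{i\in F}\log(1+s_id_i^\delta)+\frac12\sum_{i\notin F}\log(1+s_i)+o(1).
\]
Comparing the two bounds gives
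\begin{equation}
c_s(A)-h_n(A)\ge\frac12\sum_{i\in F}\log\frac{1+s_i}{1+s_id_i^\delta}-h_n(F)-o(1).
\label{eq:demand}
\end{equation}
Finally, independence of the features, the Gaussian rate--distortion bound and \eqref{eq:quant} give
\begin{equation}
\frac1n\log|\mathcal M_n|+h_n(F)\ge\frac1nI(S;M,\xi_F)\ge\frac12\sum_{i\in F}\log\frac1{d_i^\delta}-o(1).
\label{eq:rate}
\end{equation}

Taking $s=2\sigma$ and $F=\emptyset$ in \eqref{eq:demand} shows that $h_n(\Lambda)\le r(\Lambda)+o(1)$. We may therefore take a limit point $h$, first as $n\to\infty$ and then as $\delta\to0$. By \eqref{eq:demand} and \eqref{eq:rate}, it satisfies the required inequalities for $F\subseteq\Lambda$. Extend it by $h(F)=h(F\cap\Lambda)+r(F\setminus\Lambda)$. The extension lies in $\Gam_N$ by (F1), and the inequalities persist because $c_{s,i}<r_i$.
\end{proof}

\subsection{Characterization of Implementable Designs}

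\begin{theorem}
\label{thm:main}
Fix $d\in(0,1)^N$ and $R\in[0,\infty]$. A disclosure rule $A$ on $(0,\infty)^N$ is implementable at rate $R$ on a set of full Lebesgue measure if and only if there is $h\in\Gam_N$ such that
\begin{equation}
A(s)=\arg\max_{F\subseteq[N]}\big[c_s(F)-h(F)\big]\ \text{ for almost every }s,
\qquad
R\ge\max_{F\subseteq[N]}\big[r(F)-h(F)\big].
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
For any $h$, ties in \eqref{eq:main} lie on finitely many hyperplanes in the coordinates $c_s$. The map $s\mapsto c_s$ is a diffeomorphism onto $\prod_i(0,r_i)$. Hence the maximizer is unique and locally constant on an open set $\mathcal U$ of full measure.

\emph{Achievability:} Apply Lemma~\ref{lem:ach}(i) to the maximizing rule on increasing finite sets that exhaust the rational points of $\mathcal U$. A diagonal argument gives one sequence of encoders that works at all these points. Each $K_i$ is nonincreasing in $s$, and the targets are continuous on $\mathcal U$. Squeezing between rational points extends the convergence to all of $\mathcal U$.

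\emph{Converse:} Let $A$ be implemented on a set $\T$ of full measure. By \eqref{eq:cross}, $A$ is monotone on $\T$. It is therefore constant on the types whose entries are all large enough. By Lebesgue's density theorem, almost every $s\in\T$ has a point of $\T$ with the same disclosed set that is strictly smaller in every entry. Let $\T_0$ be the set of such $s$.

Take any finite subset of $\T_0$ and add these smaller points. Add also a large $\sigma$ and its double, with both in $\T$; this is possible because $\T\cap\frac12\T$ has full measure. Lemma~\ref{lem:conv} provides an $h$ for which $A(s)$ is a maximizer on the chosen subset. The members of $\Gam_N$ satisfying \eqref{eq:compact} form a compact set, and each type imposes a closed condition on it. By the finite intersection property, one $h$ works for all of $\T_0$. On $\T_0\cap\mathcal U$ the maximizer is unique.
\end{proof}

The next corollary shows that $\Gam_N$ cannot be replaced by any other cone of polymatroids.

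\begin{corollary}
\label{cor:unique}
Let $g$ be a polymatroid with $g(\{i\})<r_i$ for all $i$. The rule $s\mapsto\arg\max_F[c_s(F)-g(F)]$ is implementable almost everywhere, at some rate, if and only if $g\in\Gam_N$. In that case the least rate is
\begin{equation}
\frac12\log\frac1{\det\mathrm{diag}(d)}-g([N]).
\end{equation}
\end{corollary}

\begin{proof}
By subadditivity, $r(F)-g(F)$ is strictly increasing in $F$. In view of Theorem~\ref{thm:main}, it suffices to show that any polymatroid $h$ inducing the same rule equals $g$. Consider $\max_F[c(F)-g(F)]$ and $\max_F[c(F)-h(F)]$ as functions of $c\in\prod_i[0,r_i]$. Both are Lipschitz and vanish at $0$. Almost everywhere, both have the indicator of the disclosed set as gradient. They are therefore equal. Evaluating at the point equal to $r$ on $F$ and $0$ elsewhere gives
\[
r(F)-g(F)=\max_{F'\subseteq F}\big[r(F')-h(F')\big].
\]
If $h=g$ on all proper subsets of $F$, the maximum can only be attained at $F'=F$. Induction on $|F|$ gives $h=g$.
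\end{proof}

\begin{remark}
For $N\le3$, every polymatroid is almost entropic \cite{zy}, so Shannon's inequalities describe the admissible prices. For $N\ge4$, no finite list of linear inequalities does \cite{matus}.
\end{remark}

\begin{remark}
Take $N=3$ and $g(F)=\gamma\min\{|F|,2\}$ with $0<\gamma<\min_ir_i$. This is a multiple of the entropy function of two bits and their parity. A decoder whose three values lie in $(2\gamma/3,\gamma)$ receives every feature. If one of its SNRs drops close to zero, it receives none. A decoder with two values above $\gamma$ receives all three features, however small its third positive SNR is.
\end{remark}

\section{Implications in Learning Systems}
\label{sec:impl}

\subsection{Multimodal Decoders and Undecidability}

We return to the semantic model. The encoder there has a single objective, the same for all decoder modalities. We show that this objective can force it to aim for a prescribed disclosure rule.

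\begin{theorem}
\label{thm:undec}
Fix $R\in(0,\infty]$. There is an algorithm that converts any integer-valued polymatroid $g$ on $[p]$ into a rational instance of the semantic model and a rational number $D_0$ such that
\begin{equation}
g\in\Gam_p\ \Longrightarrow\ D^\star(R)=D_0,
\qquad
g\notin\Gam_p\ \Longrightarrow\ D^\star(R)\ge D^\star(\infty)>D_0.
\end{equation}
In this instance, $B$ and the covariances of $X$, $V$ and the $W_j$ are diagonal, and every $H_j$ has entries in $\{0,1\}$. Consequently, no algorithm decides whether $D^\star(R)\le D$, given a rational instance of arbitrary size and a rational $D$.
\end{theorem}

\begin{proof}
By (F3), we may replace $g(F)$ by $g(F)+|F|$. Then all increments $g(i\mid F):=g(F\cup\{i\})-g(F)$, $i\notin F$, are positive. Put $L=g([p])$.

\emph{Step 1: A rule that tests $g$.}
The features are the elements of $[p]$ and of a set $Q=\{\tau_F:F\subseteq[p]\}$, so $N=p+2^p$. Fix a rational $R_0\in(0,R]$ and let all $d_i$ equal $d_0=N/(N+2R_0)$. Then $r([N])\le R$. Choose a rational $q>1$ with $d_0q^L<1$, and put
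\[
\gamma=\frac12\log q,\qquad a(\ell)=\frac{q^\ell-1}{1-d_0q^\ell},\quad 0\le\ell\le L.
\]
A feature observed at SNR $a(\ell)$ has value $\ell\gamma$. For each $F\subsetneq[p]$ and $i\in[p]\setminus F$, include the following types, with all unlisted SNRs equal to zero.
\begin{center}
\begin{tabular}{llll}
\toprule
Type & SNR $a(L)$ on & SNR on $i$ & Disclosed set\\
\midrule
$s^F$ & $F\cup\{\tau_F\}$ & $0$ & $F\cup Q$\\
$s^{F,i,0}$ & $F\cup\{\tau_F\}$ & $a(g(i\mid F))$ & $F\cup Q$\\
$s^{F,i,1}$ & $F\cup\{\tau_{F\cup\{i\}}\}$ & $a(g(i\mid F))$ & $F\cup\{i\}\cup Q$\\
\bottomrule
\end{tabular}
\end{center}
Include also $\sigma=(a(L),\dots,a(L))$ and $2\sigma$, with all features disclosed. Call the resulting set $\T$. Each type in the table observes exactly one element of $Q$, and that element determines its disclosed set. Thus the rule is well defined, and that element is a tag. The feature $\tau_{[p]}$ is a tag of $\sigma$ and $2\sigma$.

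Suppose that $g\in\Gam_p$, and let $h(F)=\gamma g(F\cap[p])$. Elements of $Q$ and features of value at least $L\gamma$ can be added to any bundle without loss. Features of value zero can be removed without loss. In the last two rows of the table, the value of $i$ equals its incremental price. Hence every prescribed set is a maximizer. By Lemma~\ref{lem:ach}(ii), the rule is implementable at rate $r([N])\le R$.

Conversely, suppose that the rule is implementable at some rate, possibly infinite. The type $s^{F,i,0}$ is anchored by $s^F$, and $s^{F,i,1}$ is its own anchor. Let $h$ be given by Lemma~\ref{lem:conv}. Comparing the bundles $F\cup Q$ and $F\cup\{i\}\cup Q$ for these two types gives
\[
h(F\cup\{i\}\cup Q)-h(F\cup Q)=\gamma\,g(i\mid F).
\]
Thus $\gamma g(F)=h(F\cup Q)-h(Q)$ for all $F\subseteq[p]$. By (F1) and (F2), $g\in\Gam_p$.

\emph{Step 2: A lower bound that is tight only for this rule.}
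For $s\in\T\setminus\{2\sigma\}$ and each feature $i$, put $\Delta=2\sigma_i-s_i>0$ and
\[
\Phi_{s,i}=
\begin{cases}
\kappa_i(s)-K_i(s), & i\notin A(s),\\[2pt]
K_i(s)-\kappa_i(s)-\big(1+\Delta\kappa_i(s)\big)^2\big(K_i(2\sigma)-\kappa_i(2\sigma)\big), & i\in A(s).
\end{cases}
\]
Every encoder has $\Phi_{s,i}\ge0$. In the first case this is the bound $K_i(s)\le\phi_{s_i}(1)$. In the second, it follows from \eqref{eq:cross} and the tangent to the strictly concave function $\phi_\Delta$ at $\kappa_i(s)$:
\[
K_i(2\sigma)\le\phi_\Delta\big(K_i(s)\big)\le\kappa_i(2\sigma)+\frac{K_i(s)-\kappa_i(s)}{(1+\Delta\kappa_i(s))^2}.
\]
Equality throughout forces $K_i(s)=\kappa_i(s)$ and $K_i(2\sigma)=\kappa_i(2\sigma)$. The same reasoning applies to limit points of the bounded vectors $(K_i(s))$. Let $\Phi$ be the sum of all the $\Phi_{s,i}$. Since $A(\sigma)$ contains every feature, a sequence of encoders has $\Phi\to0$ if and only if it implements the rule. Collecting terms,
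\begin{equation}
\Phi=\sum_{s\in\T}\sum_iw_{s,i}\big(K_i(s)-\kappa_i(s)\big)
\end{equation}
with rational $w_{s,i}$. If $s_i=0$, then $i\in A(s)$ exactly when $i\in Q$. In that case $w_{s,i}$ equals a number $w_i$ that does not depend on $s$, namely $+1$ for $i\in Q$ and $-1$ for $i\in[p]$.

\emph{Step 3: One semantic map produces all the weights.}
Choose a rational $\epsilon\in(0,1)$ so small that
\[
v_{s,i}=\frac12\Big[\frac{(1-\epsilon)^2}{s_i}-\epsilon(1-\epsilon)\Big]>0
\quad\text{whenever }s\in\T,\ s_i>0.
\]
The state has independent components $X_i\sim\mathcal N(0,1-\epsilon)$, one for each feature, and $X_{s,i}\sim\mathcal N(0,v_{s,i})$, one for each pair with $s_i>0$. Let $V$ have identity covariance. There are $m=|\T|$ decoder modalities, indexed by $s\in\T$. The modalities have components
\begin{align*}
Z_{0,i}&=X_i+W_{0,i}, & W_{0,i}&\sim\mathcal N(0,\epsilon),\\
Z_{s,i}&=X_i+X_{s,i}+W_{s,i}, & W_{s,i}&\sim\mathcal N(0,v_{s,i}),\quad s_i>0.
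\end{align*}
Then $S=Z_0$ is standard Gaussian. Each $Z_{s,i}$ equals $(1-\epsilon)S_i$ plus independent noise of variance $(1-\epsilon)^2/s_i$. Thus $Z_s$ is a rescaled observation of type $s$.

Regress the state on $(S,Z_s)$. The coefficient of $S_i$ is $1-\epsilon-\epsilon s_i$ for $X_i$, and $\beta_{s,i}=-v_{s,i}s_i/(1-\epsilon)\ne0$ for $X_{s,i}$. No other feature enters these two regressions. The components $X_{s',i}$ with $s'\ne s$ are independent of $(S,Z_s)$. All regression residuals are independent of $(S,Z_s,M)$. For decoder modality $s$, the MMSE of each state component is therefore a rational constant plus its squared coefficient times $K_i(s)$.

Let $\tilde W$ be diagonal, with entries $\tilde w_i$ and $\tilde w_{s,i}$, and take $B=(I+\tilde W)/2$. Set $\tilde w_i=w_i/(1-\epsilon)^2$. For $s_i>0$, choose $\tilde w_{s,i}$ to solve
\[
\tilde w_i(1-\epsilon-\epsilon s_i)^2+\tilde w_{s,i}\beta_{s,i}^2=w_{s,i}.
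\]
By \eqref{eq:De}, the coefficient of $K_i(s)$ in $D_e$ is now $w_{s,i}/m$ for all $s$ and $i$, including those with $s_i=0$. Hence, for every encoder,
\begin{equation}
D_e=D_0+\Phi/m,
\end{equation}
where $D_0$ is a computable rational number. By Step 2, $D^\star\ge D_0$ at every rate, with equality exactly when the rule is implementable at that rate. Step 1 gives the two implications. The polymatroid axioms can be checked by an algorithm, so the last assertion follows from (F4).
\end{proof}

\subsection{Limits of Log-Det Posterior Design}

When $e^{2R}$ is rational, the log-det budget in \cite{akyol} is a polynomial inequality with rational coefficients. Semidefinite constraints are also expressible by such inequalities. The following corollary excludes every extension of this form, however many auxiliary matrices it uses.

\begin{corollary}
Fix $R\in(0,\infty]$. No algorithm converts every rational instance of the semantic model into a finite-dimensional minimization problem with value $D^\star(R)$ whose objective and constraints are given by rational polynomials.
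\end{corollary}

\begin{proof}
The statement that such a value is at most $D$ is a first-order sentence over the real field. Tarski's procedure \cite{tarski} would decide it, contradicting Theorem~\ref{thm:undec}.
\end{proof}

\begin{remark}
Suppose that $\tilde W\succeq0$ and $R=\infty$. Then ever finer descriptions of $Z_0$ are optimal for all decoders at once, and $D^\star(\infty)$ follows from Gaussian conditioning. The undecidability at infinite rate is therefore due to misalignment.
\end{remark}

\section{Discussion and Future Directions}
\label{sec:disc}

\subsection{Posterior Geometry and Hidden Discrete Structure}

In \cite{akyol}, a message matters only through one posterior covariance. With private modalities, the same message induces a family of posteriors. Lemma~\ref{lem:conv} shows that their variances alone can force the message to contain discrete descriptions with prescribed joint entropies. This is how information inequalities for discrete variables come to constrain a Gaussian design.

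\subsection{Modeling Assumptions and Limitations}

First, Theorem~\ref{thm:main} covers rules with two resolution levels per feature and separately observed features. With more levels, different types may use different descriptions of one feature, and our converse does not apply.

Second, Theorem~\ref{thm:undec} concerns exact comparison with a threshold. Its instances grow exponentially with $p$, and we give no computable lower bound on the gap $D^\star(R)-D_0$. We do not prove that $D^\star(R)$ cannot be approximated, or that a bounded number of modalities suffices.

Third, the reduction uses an encoder that observes a noisy modality and does not see the components $X_{s,i}$. We leave the direct and full-information regimes open. It also uses a decoder modality that stays fixed over the block. Our results do not contradict those of \cite{akyol}, where the decoder has no modality.

\section{Conclusion}
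\label{sec:concl}

For independent Gaussian features observed at private SNRs, the all-or-nothing posterior designs that can be implemented almost everywhere are exactly those priced by an almost entropic polymatroid. The log-det budget is the case of zero prices. Because general prices are needed, strategic Gaussian semantic compression with private decoder modalities is undecidable, even when the rate is unlimited.

\end{document}
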